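# CRITICAL GRAPHS AND HALL'S THEOREM, OR A SHORT PROOF OF THE TUTTE TYPE THEOREM FOR 2-MATCHINGS WITH EXCLUDED POLYGONS

Claude

*Autonomous unpublished manuscript*

Let $G=(V,E)$ be a finite loopless graph in which some polygons have been excluded, for instance those with at most $k$ edges. A *$P$-matching* is a 2-matching whose edges of value 1 contain no excluded polygon. A graph is *$P$-critical* if it lacks a perfect $P$-matching but acquires one on the deletion of any node. We give short, independent proofs of two theorems of Cornuéjols and Pulleyblank:

1. Every $P$-critical graph is hypomatchable.
2. The largest total value of a $P$-matching of $G$ is $|V|-d$, where $d$ is the maximum, over $S\subseteq V$, of the number of $P$-critical components of $G-S$ minus $|S|$. In particular, a perfect $P$-matching exists if and only if $d=0$.

The first proof follows one alternating path. The second is an induction whose step applies Hall's theorem once. It uses no parity argument, no alternating path and no result on nonbipartite matching. We do not give a new algorithm.

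## 1. Introduction

A graph is *hypomatchable* if the deletion of any one node leaves a graph with a perfect matching. These graphs are the obstructions in the following form of Tutte's theorem.

**Theorem 1.1.** (Tutte [14]; see Edmonds [5], Anderson [1]) *A graph $G=(V,E)$ has a perfect matching if and only if no set $S\subseteq V$ leaves more than $|S|$ hypomatchable components in $G-S$.*

Cornuéjols and Pulleyblank [4] found a theorem of the same shape for 2-matchings without short polygons, with the appropriate critical graphs as obstructions. They obtained it from an algorithm that grows an alternating forest and shrinks critical subgraphs. The validity of that algorithm depends on a second theorem, that the critical graphs are hypomatchable, which they proved by analysing Edmonds' algorithm. The theory was extended to packings by edges and hypomatchable subgraphs by Cornuéjols, Hartvigsen and Pulleyblank [3], Hell and Kirkpatrick [10], and Cornuéjols and Hartvigsen [2].

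The shortest earlier proof known to us of the existence criterion is written out by Egawa, Furuya and Ozeki [6, Proposition 2.1], who trace it to [2]. It has three stages.

1. Choose a largest set $S$ maximizing the number of odd components of $G-S$ minus $|S|$. Show that all these components are hypomatchable and that $S$ can be matched into them. This is the core of the Gallai–Edmonds theorem, for which Kotlov [11] and West [15] give short proofs from Hall's theorem.
2. Apply Hall's theorem again, to match into $S$ the components that cannot be covered internally.
3. Use alternating paths to obtain one matching that covers both $S$ and those components.

Thus one first solves the ordinary matching problem and then corrects the solution. Our observation is that this detour is unnecessary. All that is needed of an obstructing component is that it can be covered once any one of its nodes is removed, and for a critical graph this holds by definition. An induction carried out directly on critical components therefore needs neither parity nor hypomatchability. It replaces all three stages, and it gives the deficiency version of the theorem at no extra cost.

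The plan of combining an extremal set, induction and Hall's theorem comes from Anderson's proof [1] of Theorem 1.1. Our proof that critical graphs are hypomatchable adapts the alternating path argument for Gallai's lemma [7] (see also Sebő [13, Lemma 1.5]), together with the augmentation into an odd polygon used in [4]. The only result we rely on is the following.

**Theorem 1.2.** (Hall [9]) *A bipartite graph with finite sides $A$ and $B$ has a matching covering $A$ if and only if every $T\subseteq A$ has at least $|T|$ neighbours in $B$.*

All graphs are finite and loopless. We write $G-S$ for the graph obtained by deleting the nodes of $S$, and $G-v$ for $G-\{v\}$. For $x\in\mathbf R^E$ and $F\subseteq E$ we put $x(F)=\sum_{e\in F}x_e$.

## 2. A family of restricted 2-matching problems

A *2-matching* of $G=(V,E)$ is a vector $x\in\{0,1,2\}^E$ whose sum over the edges at each node is at most 2. Hence $x(E)\le |V|$. It is *perfect* if every such sum equals 2, or equivalently if $x(E)=|V|$. In that case the edges of value 2 form a matching, and the edges of value 1 form disjoint polygons covering the remaining nodes.

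Fix any set $\mathscr C$ of polygons of $G$, called *excluded*. A *$P$-matching* of an induced subgraph of $G$ is a 2-matching of that subgraph whose edges of value 1 contain no excluded polygon. The *$P_k$-matchings* of [4] arise when $\mathscr C$ consists of the polygons with at most $k$ edges. The extension to arbitrary $\mathscr C$ is an observation of Lovász, reported in [4]. Note that $P$-matchings of node-disjoint subgraphs combine into a $P$-matching, and that an edge of value 2 is always permitted.

An induced subgraph $H$ is *$P$-critical*, or simply *critical*, if $H$ has no perfect $P$-matching while $H-v$ has one for each node $v$ of $H$. The graph with no nodes has a perfect $P$-matching, so a single node is critical. We let $c(H)$ be the number of critical components of $H$.

**Lemma 2.1.** *A critical graph is connected.*

**Proof.** Some component has no perfect $P$-matching. If there were a node outside that component, its deletion would leave a graph that still has none. □

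The two theorems of [4] that concern us are as follows. They are Theorems 2.2 and 2.5 of that paper.

**Theorem 2.2.** (Cornuéjols, Pulleyblank [4]) *Every $P$-critical graph is hypomatchable.*

It follows that the critical graphs are exactly the hypomatchable graphs with no perfect $P$-matching. In particular, a $P_k$-critical graph is $P_l$-critical for all $l\ge k$.

**Theorem 2.3.** (Cornuéjols, Pulleyblank [4]) *$G$ has a perfect $P$-matching if and only if $c(G-S)\le |S|$ for all $S\subseteq V$.*

Theorem 2.2 is proved in Section 3. In Section 4, which does not depend on Section 3, we prove Theorem 2.3 in its stronger min-max form. Section 5 contains some remarks on the scope of the arguments.

## 3. Critical graphs are hypomatchable

**Proof of Theorem 2.2.** Let $G$ be critical. For a node $u$, a *cover* of $G-u$ is a pair $(M,Z)$, where $M$ is a matching, $Z$ is a set of odd polygons that are not excluded, and the node sets of these edges and polygons partition $V-\{u\}$. Every $G-u$ has a cover: take a perfect $P$-matching and replace each even polygon by alternate edges of it. We first note:

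$(*)$ *If $(M,Z)$ is a cover of $G-u$, then no $M$-alternating path starting at $u$ ends on a polygon of $Z$.*

Suppose such a path ends at a node $w$ of $Q\in Z$. Since $M$ misses $u$ and $w$, the first and last edges of the path are not in $M$, and its inner nodes are matched by $M$ along it. Exchange the edges of $M$ along the path, and replace $Q$ by a perfect matching of $Q-w$. The resulting matching and the other polygons of $Z$ give a perfect $P$-matching of $G$, a contradiction.

Now fix the set $Z$ of some cover. Let $U$ be the nonempty set of nodes $u$ such that $G-u$ has a cover $(M,Z)$ with this same $Z$. We claim that every neighbour $v$ of a node $u\in U$ lies in $U$.

Take covers $(M,Z)$ of $G-u$ and $(N,Z')$ of $G-v$. Starting at $u$, follow edges alternately of $N$ and of $M$ for as long as possible. Since $M$ misses $u$, this traces a simple path $W$, possibly without edges. Let $w$ be its last node.

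If the last edge of $W$ were in $N$, then $w\ne u$ would be missed by $M$ and so would lie on a polygon of $Z$, contrary to $(*)$. Thus $W$ has even length, and $w$ is the only node of $W$ missed by $N$.

If $w\neq v$, then $w$ lies on a polygon of $Z'$, and $v$ is not on $W$. The edge $vu$ followed by $W$ then contradicts $(*)$ for the cover $(N,Z')$. Hence $w=v$. Exchanging the edges of $M$ along $W$ gives a cover of $G-v$ with the same $Z$, which proves the claim.

By Lemma 2.1, $U=V$. No node of $U$ lies on a polygon of $Z$, so $Z$ is empty. Therefore every $G-u$ has a perfect matching. □

## 4. Tutte type theorems

Define
$$d(G)=\max_{S\subseteq V}\,\bigl(c(G-S)-|S|\bigr).$$
The choice $S=\emptyset$ shows that $d(G)\ge 0$.

**Theorem 4.1.** (Cornuéjols, Pulleyblank [4]) *The maximum of $x(E)$ over all $P$-matchings $x$ of $G$ is $|V|-d(G)$.*

**Proof.** Let $x$ be a $P$-matching and let $S\subseteq V$. The edges meeting $S$ have total value at most $2|S|$. The edges of a component $K$ of $G-S$ have total value at most $|V(K)|$, and at most $|V(K)|-1$ if $K$ is critical. Summing gives $x(E)\le |V|+|S|-c(G-S)$. Hence $x(E)\le |V|-d(G)$.

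We show by induction on $|V|$ that this bound is attained. Put $d=d(G)$. We may assume that $G$ has no perfect $P$-matching. First we find a set $S$ with
$$c(G-S)=|S|+d\ \ge 1. \tag{4.1}$$
If $d\ge1$, any set attaining the maximum $d$ will do. If $d=0$, then $c(G)=0$, so $G$ is not critical by Lemma 2.1. Hence some $G-v$ has no perfect $P$-matching. By induction there is $T\subseteq V-\{v\}$ with $c(G-v-T)\ge |T|+1$. As $d=0$, the set $S=T\cup\{v\}$ satisfies (4.1).

Let $K_1,\dots,K_m$ be the critical components of $G-S$, so that $m=|S|+d$. Let $R$ be the union of the other components.

*The graph $R$ has a perfect $P$-matching.* For every $T\subseteq V(R)$,
$$m+c(R-T)=c\bigl(G-(S\cup T)\bigr)\le |S|+|T|+d=m+|T|.$$
So $d(R)=0$. Since $m\geq 1$, the induction hypothesis applies to $R$.

*The nodes of $S$ can be matched into distinct components $K_i$.* Let $T\subseteq S$, and suppose that exactly $t$ of the $K_i$ contain a neighbour of $T$. The other $m-t$ are components of $G-(S-T)$, so
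$$m-t\le |S|-|T|+d=m-|T|.$$
Thus $t\ge|T|$, and Theorem 1.2 gives the required matching $M$.

In each $K_i$ choose a node $v_i$, taking the node covered by $M$ if there is one. Since $K_i$ is critical, $K_i-v_i$ has a perfect $P$-matching. Combine these with a perfect $P$-matching of $R$, and give the edges of $M$ the value 2. The resulting $P$-matching $x$ has sum 2 at every node, except for sum 0 at $m-|S|=d$ of the nodes $v_i$. Therefore $x(E)=|V|-d$. □

Theorem 2.3 is the statement that this maximum equals $|V|$ exactly when $d(G)=0$.

Lowering a positive entry of a $P$-matching by 1 creates no polygon of edges of value 1. So, for each integer $p$ with $0\le p\le |V|$, a $P$-matching with $x(E)=|V|-p$ exists if and only if $c(G-S)\le |S|+p$ for all $S\subseteq V$. This is the form in which Theorem 4.1 appears in [4].

When every polygon is excluded, the perfect $P$-matchings are the doubled perfect matchings and the critical graphs are the hypomatchable ones. Thus Theorem 1.1, which we have not used, is a special case.

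## 5. Some remarks about the proofs

The same arguments cover the packings studied in [2], [3] and [10]. Let $\mathscr H$ be a set of hypomatchable subgraphs of $G$. A *packing* is a node-disjoint collection of edges and members of $\mathscr H$, and it is *perfect* if it covers every node. Define critical graphs, $c$ and $d$ as before, with perfect packings in place of perfect $P$-matchings.

**Remark 5.1.** *For these packings, every critical graph is hypomatchable, and the least number of nodes left uncovered is $d(G)$.*

**Proof.** Hypomatchable graphs are connected, so Lemma 2.1 holds as before. Section 3 uses of an odd polygon $Q$ only that each $Q-w$ has a perfect matching. The induction in Section 4 uses only Lemma 2.1 and the fact that single edges and disjoint unions of packings are packings. Both arguments therefore apply.

It remains to show that every packing leaves at least $c(G-S)-|S|$ nodes uncovered, for each $S\subseteq V$. Whenever a member $Q\in\mathscr H$ of the packing meets $S$, say in $s$, replace it by a perfect matching of $Q-s$. This does not change which nodes outside $S$ are covered. Now at most $|S|$ critical components of $G-S$ are joined to $S$ by an edge of the packing. Each of the others contains an uncovered node, since it has no perfect packing. □

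Our induction starts from a set attaining $d(G)$ and does not say how to find one efficiently. For polynomial algorithms, given a test for criticality, we refer to [3] and [4]. For the matching theory on which the earlier proofs rest, see [8] and [12].

## References

[1] I. Anderson, Perfect matchings of a graph, *Journal of Combinatorial Theory* **B 10** (1971), 183–186.

[2] G. Cornuéjols and D. Hartvigsen, An extension of matching theory, *Journal of Combinatorial Theory* **B 40** (1986), 285–296.

[3] G. Cornuéjols, D. Hartvigsen and W. Pulleyblank, Packing subgraphs in a graph, *Operations Research Letters* **1** (1982), 139–143.

[4] G. Cornuéjols and W. R. Pulleyblank, Critical graphs, matchings and tours or a hierarchy of relaxations for the travelling salesman problem, *Combinatorica* **3** (1983), 35–52.

[5] J. Edmonds, Paths, trees and flowers, *Canadian Journal of Mathematics* **17** (1965), 449–467.

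[6] Y. Egawa, M. Furuya and K. Ozeki, Sufficient conditions for the existence of a path-factor which are related to odd components, arXiv:1705.08592 (2017).

[7] T. Gallai, Neuer Beweis eines Tutte'schen Satzes, *Magyar Tud. Akad. Mat. Kutató Int. Közl.* **8** (1963), 135–139.

[8] A. M. H. Gerards, Matching, in *Handbooks in Operations Research and Management Science*, Vol. 7 (eds. M. O. Ball et al.), Elsevier (1995), Chapter 3.

[9] P. Hall, On representatives of subsets, *Journal of the London Mathematical Society* **10** (1935), 26–30.

[10] P. Hell and D. G. Kirkpatrick, Packings by cliques and by finite families of graphs, *Discrete Mathematics* **49** (1984), 45–59.

[11] A. Kotlov, Short proof of the Gallai–Edmonds structure theorem, arXiv:math/0011204 (2000).

[12] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[13] A. Sebő, Matchings: source, goal and faithful companion, arXiv:2602.03966 (2026).

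[14] W. T. Tutte, The factorization of linear graphs, *Journal of the London Mathematical Society* **22** (1947), 107–111.

[15] D. B. West, A short proof of the Berge–Tutte formula and the Gallai–Edmonds structure theorem, *European Journal of Combinatorics* **32** (2011), 674–676.
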